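\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{cl\,conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}

\title{Convexification beyond rank one for quadratic optimization\\ with step function penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the epigraph of a convex quadratic function of $n$ variables whose signs are recorded by binary variables. Choi, Cepeda, G\'omez and Han described its closed convex hull for matrices of rank one. We describe it for every rank $k$, by a conic quadratic formulation of size $O(n^{k-1})$. For one-sided step penalties the exponent is halved, and $O(n^{\lfloor (k-1)/2\rfloor})$ cones suffice. Both exponents are optimal among intersections of disjunctive formulations, and no semidefinite formulation has exponent $o(k)$. We also characterize when sums of rank-one inequalities give the hull. In the one-sided case, this yields closed-form hulls for a class of matrices of unbounded rank.
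\end{abstract}

\section{Introduction}
Let $Q\in\R^{n\times n}$ be positive semidefinite and let $a,c\in\R^n$. This paper concerns the problem
\begin{subequations}\label{eq:problem}
\begin{align}
\min_{x\in\R^n,\ z\in\{0,1\}^n}\ & x^\top Qx+a^\top x+c^\top z\\
\text{s.t. }\ & x_iz_i\ge 0,\quad x_i(1-z_i)\le 0,\qquad i=1,\dots,n.\label{eq:sign}
\end{align}
\end{subequations}
When $c\ge0$, the problem charges the step penalty $c_i$ whenever $x_i>0$. With side constraints, it includes support vector machines with the 0--1 loss \cite{CCGH}. Strong relaxations of such problems come from the closed convex hulls of
\begin{align*}
\X_Q&=\{(x,z,t)\in\R^n\times\{0,1\}^n\times\R:\ t\ge x^\top Qx,\ \eqref{eq:sign}\},\\
\X_Q^-&=\{(x,z,t)\in\R^n\times\{0,1\}^n\times\R:\ t\ge x^\top Qx,\ x_i(1-z_i)\le0\ \ \forall i\}.
\end{align*}
We call these the two-sided and the one-sided set. Choi, Cepeda, G\'omez and Han \cite{CCGH} found both hulls for $Q$ of rank one. For other matrices they obtain relaxations by applying that result to rank-one terms.

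\paragraph{Contributions and outline}
We remove the rank-one assumption. Let $k$ be the rank of $Q$.
\begin{enumerate}[label=(\roman*)]
\item The hull of $\X_Q^-$ is described by a flow on the faces of one polyhedral cone in $\R^k$. The hull of $\X_Q$ is an intersection of such sets, one for each chamber of a hyperplane arrangement (Theorem~\ref{thm:hull}). The case $k=1$ is the main theorem of \cite{CCGH}.
\item For fixed $k$, the two-sided formulation has size $O(n^{k-1})$. The one-sided formulation has $O(n^{\lfloor(k-1)/2\rfloor})$ cones and size $O(n^{\lceil k/2\rceil})$ (Theorem~\ref{thm:size}). One formulation of the smaller kind gives the optimal value of \eqref{eq:problem}, whatever the signs of $c$. For $k=4$ it has $O(n)$ cones, whereas the known low-rank technique leads to order $n^4$.
\item Both numbers of cones have the optimal order among intersections of disjunctive formulations (Theorem~\ref{thm:lower}). For arbitrary semidefinite formulations we prove the weaker bound $n^{\Omega(k)}$ (Proposition~\ref{prop:sdp}).
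\item Rank-one decompositions give the two-sided hull only if $Q$ is a direct sum of rank-one blocks (Proposition~\ref{prop:strict}). For the one-sided set, a sum of overlapping nonnegative terms gives the hull exactly when every term has a variable of its own and the supports form a balanced matrix (Theorem~\ref{thm:balanced}).
\end{enumerate}
Earlier work is reviewed in \S\ref{sec:background}. The hulls are derived in \S\ref{sec:hull}, their size is studied in \S\ref{sec:size}, and decompositions are treated in \S\ref{sec:decomp}. We close in \S\ref{sec:conclusions}.

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$. We write $Q=DD^\top$, where $D\in\R^{n\times k}$ has rank $k\ge1$ and rows $d_1^\top,\dots,d_n^\top$. We assume $d_i\ne0$, since a zero row only multiplies either hull by $\R\times[0,1]$. The matrix $D$ is in \emph{general position} if any $k$ rows are linearly independent. The polar of a cone $G$ is $G^\circ=\{y: v^\top y\le0\ \forall v\in G\}$. We write $\one_S$ for the incidence vector of $S$, $z(S)=\sum_{i\in S}z_i$, $(u)_+=\max\{u,0\}$ and $(u)_-=\min\{u,0\}$. Norms are Euclidean unless marked. The ratio $\|y\|^2/0$ is $0$ if $y=0$ and $+\infty$ otherwise. The \emph{size} of a formulation is its number of additional variables and constraints, not counting $0\le z\le\one$. Constants in $O(\cdot)$ depend only on $k$.

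\section{Background on convexification}\label{sec:background}

\paragraph{Sign indicators}
For $f\in\R^n$, let $\delta_f(z)=\sum_{i:f_i>0}z_i+\sum_{i:f_i<0}(1-z_i)$ and
\[
\phi_f(x,z)=\frac{(f^\top x)_+^2}{\min\{1,\delta_f(z)\}}+\frac{(f^\top x)_-^2}{\min\{1,\delta_{-f}(z)\}},\qquad
\phi^-_f(x,z)=\frac{(f^\top x)_+^2}{\min\{1,\delta_f(z)\}}+(f^\top x)_-^2 .
\]
The result that we generalize is the following.

\begin{proposition}[Choi et al.\ {\cite[Theorem 1 and Proposition 4]{CCGH}}]\label{prop:rankone}
Let $Q=ff^\top$. Then $\clconv(\X_Q)$ is given by $0\le z\le\one$ and $t\ge\phi_f(x,z)$. If $f\ge0$, then $\clconv(\X_Q^-)$ is given by $0\le z\le\one$ and $t\ge\phi_f^-(x,z)$.
\end{proposition}

\paragraph{Indicators of the support}
More is known when \eqref{eq:sign} is replaced by $x_i(1-z_i)=0$. The perspective reformulation handles separable functions \cite{FG}. Rank-one functions are treated in \cite{AG19}, and with additional constraints in \cite{AG23,SK,WGK}. For general $Q$ and free continuous variables, Wei et al.\ \cite{WAGK} reduce the hull to one semidefinite constraint and a polytope.

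Two works on higher rank are closest to ours. Han and G\'omez \cite{HG} use the kernel of the matrix as a set of recession directions, so that disjunctive programming \cite{Balas,CS} is needed only for supports of size at most $k$. Carried over to $\X_Q$ or $\X_Q^-$, their argument gives a disjunction with order $n^k$ terms. Choi et al.\ \cite{DD} obtain polynomial-size hulls for fixed rank and free continuous variables from decision diagrams. We borrow the use of the kernel from the first work, and the use of flows through a graph of states from the second. Our states are faces of a cone, which are far fewer than supports.

\paragraph{Counting faces}
Our size bounds rely on two classical theorems.

\begin{proposition}[McMullen \cite{McM}; Edelsbrunner, Seidel and Sharir \cite{ESS}]\label{prop:geometry}
Fix $m$.
\begin{enumerate}[label=(\alph*)]
\item A polytope of dimension at most $m$ with at most $n$ facets has $O(n^{\lfloor m/2\rfloor})$ faces. The cyclic polytope $\conv\{(i,i^2,\dots,i^m):i\in[n]\}$ has $\Theta(n^{\lfloor m/2\rfloor})$ facets.
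\item In any arrangement of $n$ affine hyperplanes in $\R^m$, the numbers of faces of the cells whose interiors meet a given further hyperplane add up to $O(n^{m-1})$.
\end{enumerate}
\end{proposition}

\section{Convexification for arbitrary rank}\label{sec:hull}

We first treat one-sided sets, allowing each variable to be penalized on either side. For $s\in\{0,1\}^n$, put $\sigma_i=1-2s_i$ and
\[
\X^s=\{(x,z,t)\in\R^n\times\{0,1\}^n\times\R:\ t\ge\|D^\top x\|^2,\ \ \sigma_ix_i\le0\text{ whenever }z_i=s_i\}.
\]
Thus $\X^0=\X_Q^-$, and $\X_Q\subseteq\X^s$ for all $s$. Define
\[
C_s=\{v\in\R^k:\sigma_id_i^\top v\ge0\ \ \forall i\in[n]\},\qquad G_s(S)=\{v\in C_s:d_i^\top v=0\ \ \forall i\in S\}.
\]
The cone $C_s$ is pointed, and the sets $G_s(S)$, $S\subseteq[n]$, are its nonempty faces. By Farkas' lemma,
\begin{equation}\label{eq:farkas}
G_s(S)^\circ=\{D^\top x:\ \sigma_ix_i\le0\ \ \forall i\notin S\}.
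\end{equation}

Let $\mathcal F_s$ be the set of nonempty faces of $C_s$. Call $A_i=G_s(\{i\})$ the \emph{label} of $i$, and let $\mathcal A_s$ be the set of distinct labels. For $A\in\mathcal A_s$, put
\[
\zeta_A(z)=\sum_{i:A_i=A}|z_i-s_i|,
\]
which is affine on $[0,1]^n$. Form a directed multigraph on $\mathcal F_s$ with an arc labeled $A$ from $G$ to $G\cap A$, for all $G\in\mathcal F_s$ and $A\in\mathcal A_s$ with $G\not\subseteq A$. The dimension drops along each arc, so the graph is acyclic.

Let $\widehat\X^s$ be the set of $(x,z,t)\in\R^n\times[0,1]^n\times\R$ for which there are node weights $\lambda_G\ge0$, arc flows $\mu_e\ge0$ and vectors $y_G\in G^\circ$ such that
\begin{subequations}\label{eq:form}
\begin{align}
&t\ge\sum_{G\in\mathcal F_s}\frac{\|y_G\|^2}{\lambda_G},\qquad D^\top x=\sum_{G\in\mathcal F_s}y_G,\label{eq:persp}\\
&\lambda_G+\sum_{e\text{ leaving }G}\mu_e-\sum_{e\text{ entering }G}\mu_e=\begin{cases}1&G=C_s\\0&G\ne C_s\end{cases}&&\forall G\in\mathcal F_s,\label{eq:flow}\\
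&\sum_{e\text{ labeled }A}\mu_e\le\zeta_A(z)&&\forall A\in\mathcal A_s.\label{eq:cap}
\end{align}
\end{subequations}
This system needs one rotated second-order cone of dimension $k+2$ per face. Its other constraints are linear.

\begin{proposition}[Validity]\label{prop:valid}
The set $\widehat\X^s$ is closed and convex, and it contains $\X^s$.
\end{proposition}
\begin{proof}
System \eqref{eq:form} defines a closed convex set in the space of all variables. Adding the equations \eqref{eq:flow} gives $\sum_G\lambda_G=1$, so $\|y_G\|^2\le t$. Also $\mu_e\le n$. The additional variables are therefore bounded when $t$ is bounded, and the projection is closed.

Let $(x,z,t)\in\X^s$ and $S=\{i:z_i\ne s_i\}$. Start at $C_s$ and scan $S$. At index $i$, follow the arc labeled $A_i$, unless the current face already lies in $A_i$. This path ends at $G=G_s(S)$. It uses each label $A$ at most once, and only if $\zeta_A(z)\ge1$. Send one unit along it, set $\lambda_G=1$ and $y_G=D^\top x$, and set all other variables to zero. By \eqref{eq:farkas}, $y_G\in G^\circ$.
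\end{proof}

For the converse we use the kernel, as in \cite{HG}. If $D^\top h=0$ and $z$ records the signs of $h$, then $\X_Q$ contains the ray $\{(\theta h,z,0):\theta\ge0\}$. Hence
\begin{equation}\label{eq:inv}
\text{every closed convex set containing $\X_Q$ is invariant under $x\mapsto x+h$ for all $h\in\ker D^\top$.}
\end{equation}
Combining \eqref{eq:farkas} and \eqref{eq:inv}, we obtain for binary $z$ that
\begin{equation}\label{eq:member}
D^\top x\in G_s(\{i:z_i\ne s_i\})^\circ\ \text{ and }\ t\ge\|D^\top x\|^2\quad\Longrightarrow\quad(x,z,t)\in\clconv(\X^s).
\end{equation}

\begin{proposition}\label{prop:ideal}
For $s\in\{0,1\}^n$ and $(x,z,t)\in\R^n\times[0,1]^n\times\R$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $(x,z,t)\in\clconv(\X^s)$.
\item $(x,z,t)\in\widehat\X^s$.
\item There is a random pair $(\eta,S)$ with finitely many values such that $S\subseteq[n]$, $\eta\in G_s(S)^\circ$ and
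\[
\E\eta=D^\top x,\qquad\E\|\eta\|^2\le t,\qquad\Pr(i\in S)=|z_i-s_i|\quad\forall i\in[n].
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Proposition~\ref{prop:valid} shows that (a) implies (b).

Assume (b). Decompose the flow \eqref{eq:flow} into paths. This gives a random path from $C_s$, possibly with no arcs, that uses arc $e$ with probability $\mu_e$ and ends at $G$ with probability $\lambda_G$. If it ends at $G$, put $\eta=y_G/\lambda_G$. Since $\lambda_G=0$ forces $y_G=0$, constraint \eqref{eq:persp} gives $\E\eta=D^\top x$ and $\E\|\eta\|^2\le t$.

For each label $A$ on the path, draw one index $i$ with $A_i=A$, with probability $|z_i-s_i|/\zeta_A(z)$. Here $\zeta_A(z)>0$ by \eqref{eq:cap}. Let $S_0$ be the set of indices drawn. Then $G_s(S_0)$ is the last node of the path, and \eqref{eq:cap} gives $\Pr(i\in S_0)\le|z_i-s_i|$. Adding each missing index with a suitable probability, we obtain $S\supseteq S_0$ with $\Pr(i\in S)=|z_i-s_i|$. As $\eta\in G_s(S_0)^\circ\subseteq G_s(S)^\circ$, statement (c) follows.

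Assume (c). Let $z^S$ be the binary vector that differs from $s$ exactly on $S$, and let
\[
\xi=x+D(D^\top D)^{-1}(\eta-D^\top x).
\]
Then $D^\top\xi=\eta$. By \eqref{eq:member}, the random point $(\xi,\,z^S,\,\|\eta\|^2+t-\E\|\eta\|^2)$ lies in $\clconv(\X^s)$. Its mean is $(x,z,t)$, which proves (a).
\end{proof}

We now turn to the two-sided set. Let $\mathcal T=\{s\in\{0,1\}^n:\dim C_s=k\}$. The cones $C_s$, $s\in\mathcal T$, are the closed \emph{chambers} into which the hyperplanes $d_i^\perp$ divide $\R^k$.

\begin{theorem}\label{thm:hull}
For every rank $k$,
\[
\clconv(\X_Q^-)=\widehat\X^0\qquad\text{and}\qquad\clconv(\X_Q)=\bigcap_{s\in\mathcal T}\widehat\X^s .
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:ideal} gives the first identity and the inclusion ``$\subseteq$'' in the second. For the reverse inclusion, let
\begin{equation}\label{eq:ineq}
\alpha^\top x+\beta^\top z+\gamma t\ge\kappa
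\end{equation}
be valid for $\X_Q$. It suffices to show that \eqref{eq:ineq} is valid for $\X^{s'}$ for some $s'\in\mathcal T$. Let $s_i=1$ if $\beta_i<0$ and $s_i=0$ otherwise. On $[0,1]^n$ we have $\beta^\top z=\beta^\top s+\sum_i|\beta_i|\,|z_i-s_i|$. Thus resetting a coordinate $z_i$ to $s_i$ never increases $\beta^\top z$.

We first show that \eqref{eq:ineq} is valid for $\X^s$. Given $(x,z,t)\in\X^s$, reset $z_i$ to $s_i$ whenever $\sigma_ix_i\le0$. Every other index has $z_i\ne s_i$ and $\sigma_ix_i>0$. The new point therefore lies in $\X_Q$ and satisfies \eqref{eq:ineq}. Hence so does $(x,z,t)$.

Next we pass to a chamber. Let $I=\{i:C_s\subseteq d_i^\perp\}$. A point in the relative interior of $C_s$ satisfies $\sigma_id_i^\top v>0$ for all $i\notin I$. A small generic perturbation keeps these inequalities and avoids every hyperplane $d_i^\perp$. It thus lies in the interior of a chamber $C_{s'}$ with $s'_i=s_i$ for all $i\notin I$.

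Take $(x,z,t)\in\X^{s'}$. Obtain $z'$ by resetting $z_i$ to $s_i$ for $i\in I$, and let $S=\{i:z'_i\ne s_i\}$. For $i\notin I\cup S$ we have $z_i=s_i=s'_i$, and so $\sigma_ix_i\le0$. Every $v\in G_s(S)$ then satisfies
\[
v^\top D^\top x=\sum_{i\notin I\cup S}(\sigma_ix_i)(\sigma_id_i^\top v)\le0 .
\]
By \eqref{eq:member}, $(x,z',t)\in\clconv(\X^s)$, so this point satisfies \eqref{eq:ineq}. Since $\beta^\top z'\le\beta^\top z$, so does $(x,z,t)$.
\end{proof}

The first half of the proof shows that a given objective needs only one system \eqref{eq:form}.

\begin{corollary}\label{cor:opt}
Let $s_i=1$ if $c_i<0$ and $s_i=0$ otherwise. The optimal value of \eqref{eq:problem} is the infimum of $t+a^\top x+c^\top z$ over $\widehat\X^s$.
\end{corollary}

\paragraph{Relation to the rank-one result}
For $k\le2$ the flows can be eliminated by hand.

\begin{remark}[Case $k=1$]\label{rem:one}
Let $D=f$. The chambers are $\R_+$ and $\R_-$. For $\R_+$ the graph has one arc, and \eqref{eq:form} reads
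\[
t\ge\frac{y_0^2}{\mu}+\frac{y_1^2}{1-\mu},\qquad y_0+y_1=f^\top x,\qquad y_1\le0,\qquad0\le\mu\le\min\{1,\delta_f(z)\}.
\]
Its projection is $t\ge\phi_f^-(x,z)$. The other chamber gives $t\ge\phi_{-f}^-(x,z)$. Since $\phi_f=\max\{\phi_f^-,\phi_{-f}^-\}$, we recover Proposition~\ref{prop:rankone}.
\end{remark}

\begin{remark}[Case $k=2$]
There are at most $2n$ chambers $C_s=\cone\{v_1,v_2\}$. For $j=1,2$, let $\zeta_j$ be the sum of $|z_i-s_i|$ over the indices with $d_i^\top v_j=0$. Let $\zeta_0$ be the sum over the remaining indices. Then \eqref{eq:form} reduces to
\begin{gather*}
t\ge\sum_{j=0}^3\frac{\|y_j\|^2}{\lambda_j},\qquad\sum_{j=0}^3y_j=D^\top x,\qquad\sum_{j=0}^3\lambda_j=1,\qquad\lambda\ge0,\\
v_j^\top y_j\le0,\qquad v_j^\top y_3\le0,\qquad\lambda_j\le\zeta_j,\qquad\lambda_0+\lambda_j\le\zeta_0+\zeta_j\qquad(j=1,2).
\end{gather*}
Indeed, a flow of $(\lambda_0-\zeta_0)_+$ must reach $\{0\}$ in two steps, and that flow uses the labels of both rays.
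\end{remark}

\section{Size of the formulations}\label{sec:size}

\subsection{Upper bounds}

\begin{theorem}\label{thm:size}
Fix $k$. There are conic quadratic formulations with the following sizes.
\begin{enumerate}[label=(\alph*)]
\item For $\clconv(\X_Q)$, size $O(n^{k-1})$.
\item For each $\clconv(\X^s)$, and so for $\clconv(\X_Q^-)$, size $O(n^{\lceil k/2\rceil})$ with $O(n^{\lfloor(k-1)/2\rfloor})$ cones.
\item If $D$ is in general position, the size in (b) can be taken to be $O(n^{\lfloor(k-1)/2\rfloor}+n\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k=1$ there are two chambers and every system has constant size. Let $k\ge2$. Suppose that the inequalities indexed by $J$ suffice to define $C_s$. A face satisfies $G=C_s\cap\operatorname{span}G$, so
\[
G^\circ=\cone\{-\sigma_id_i:i\in J\}+G^\perp .
\]
With this representation of $y_G\in G^\circ$, system \eqref{eq:form} has $|\mathcal F_s|$ cones and size
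\begin{equation}\label{eq:count}
O\bigl(|\mathcal F_s|\,(|\mathcal A_s|+|J|)\bigr).
\end{equation}

\emph{Part (b).} Either $C_s=\{0\}$, or $C_s$ is the cone over a polytope of dimension at most $k-1$ with at most $n$ facets. Proposition~\ref{prop:geometry}(a) gives $|\mathcal F_s|=O(n^{\lfloor(k-1)/2\rfloor})$. Now use \eqref{eq:count} with $J=[n]$ and $|\mathcal A_s|\le n$.

\emph{Part (a).} For $s\in\mathcal T$, let $J_s=\{i:C_s\cap d_i^\perp\ne\{0\}\}$. The facets of $C_s$ are nonzero, so $J_s$ is nonempty and defines $C_s$. Moreover $|\mathcal A_s|\le|J_s|+1$. By \eqref{eq:count}, the total size is at most a constant times
\[
\sum_{s\in\mathcal T}|\mathcal F_s|\,|J_s|=\sum_{i=1}^n\ \sum_{s\in\mathcal T:\,i\in J_s}|\mathcal F_s| .
\]
We bound each inner sum by $O(n^{k-2})$. This way of summing over zones is standard for arrangements; see \cite{AMS}.

Assume that $d_1,\dots,d_k$ form a basis, and consider the $2k$ affine hyperplanes $\{v:d_j^\top v=\pm1\}$, $j\in[k]$. If $i\in J_s$, then $C_s\cap d_i^\perp$ meets one of them, say $E$, with index $j$. The set $C_s\cap E$ is a closed cell of the arrangement induced in $E$. Its nonempty faces correspond to the faces of $C_s$ not contained in $d_j^\perp$.

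These make up at least half of $\mathcal F_s$. To see this, let $G\subseteq d_j^\perp$ be a face. The faces of $C_s$ having $G$ as a facet together span $\R^k$, so one of them, $G'$, is not contained in $d_j^\perp$. Then $G=G'\cap d_j^\perp$, and the map $G\mapsto G'$ is injective.

The function $d_i^\top v$ is not constant on $E$, and it vanishes at some point of $C_s\cap E$. For all small $\varepsilon>0$, the interior of this cell therefore meets one of the hyperplanes $\{v\in E:d_i^\top v=\pm\varepsilon\}$. Apply Proposition~\ref{prop:geometry}(b), with $m=k-1$, to the $4k$ choices of $E$ and sign. This bounds the inner sum by $O(n^{k-2})$.

\emph{Part (c).} An extreme ray of $C_s$ now lies in at most $k-1$ hyperplanes $d_i^\perp$, and hence in at most $2^{k-1}$ faces. Write $y_G\in G^\circ$ with one inequality per extreme ray of $G$. This takes $O(|\mathcal F_s|)$ inequalities in total. Let $m_G$ be the number of labels $A$ with $G\cap A\ne\{0\}$. Such $G$ and $A$ share an extreme ray, so $\sum_Gm_G=O(|\mathcal F_s|)$. This also bounds the number of arcs that do not enter $\{0\}$.

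The flows on arcs into $\{0\}$ appear in \eqref{eq:form} only through their totals per tail and per label. Order the labels arbitrarily. The labels of the arcs from $G$ to $\{0\}$ form at most $m_G+1$ intervals. As in the sparse tables of \cite{BF}, each interval is the union of two intervals whose lengths are powers of two.

Create a node for each of the $O(n\log n)$ intervals whose length is a power of two. Join each such interval of length at least two to its two halves. Join $G$ to the at most $2(m_G+1)$ intervals just described. In this acyclic network, $G$ reaches the singleton $\{A\}$ exactly when there is an arc labeled $A$ from $G$ to $\{0\}$. By path decomposition, uncapacitated flows in the network realize the same totals as the arcs they replace. The size becomes $O(|\mathcal F_s|+n\log n)$.
\end{proof}

\begin{remark}
For $k\ge2$, the bound in (a) also holds for the number of nonzero coefficients. Introduce variables for $D^\top x$ and for $\|z-s\|_1$, $s\in\mathcal T$. If $C_s$ and $C_{s'}$ share a facet, then $s$ and $s'$ differ only within $J_s$. Along a spanning tree of adjacent chambers, each distance except the first is thus defined by an equation with $O(|J_s|)$ terms. Finally, $\zeta_{\{0\}}(z)=\|z-s\|_1-\sum_{i\in J_s}|z_i-s_i|$.
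\end{remark}

\subsection{Lower bounds}

For a finite family $\mathcal P$ of nonempty polyhedra in $\R^n\times[0,1]^n$, let
\[
\mathcal H(\mathcal P)=\clconv\{(x,z,t):\ t\ge x^\top Qx,\ (x,z)\in P\text{ for some }P\in\mathcal P\}.
\]
A \emph{disjunctive description with $N$ terms} of a set expresses it as $\bigcap_l\mathcal H(\mathcal P_l)$, where $\sum_l|\mathcal P_l|=N$. The polyhedra may be arbitrarily complicated. The usual formulation of such a description has one cone per term.

Theorem~\ref{thm:hull} gives descriptions of this kind with one term per face. Indeed, by \eqref{eq:farkas} and \eqref{eq:member}, $\widehat\X^s=\mathcal H(\{P_G:G\in\mathcal F_s\})$ for
\[
P_G=\{x:D^\top x\in G^\circ\}\times\conv\{z\in\{0,1\}^n:G_s(\{i:z_i\ne s_i\})\subseteq G\}.
\]

Our lower bounds use the points of the hull at which $t=x^\top Qx$. For $y\in\R^k$, let
\[
Z_{\mathcal P}(y)=\{z:\ (x,z)\in P\text{ and }D^\top x=y\text{ for some $x$ and some }P\in\mathcal P\}.
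\]

\begin{lemma}\label{lem:tight}
If $\mathcal H(\mathcal P)\supseteq\X_Q$, then $(x,z,x^\top Qx)\in\mathcal H(\mathcal P)$ if and only if $z\in\conv Z_{\mathcal P}(D^\top x)$.
\end{lemma}
\begin{proof}
Sufficiency follows from \eqref{eq:inv} and convexity. For necessity, consider the sets
\[
\{(D^\top x',z',t'):(x',z')\in P,\ t'\ge\|D^\top x'\|^2\},\qquad P\in\mathcal P.
\]
They are closed and convex, and each has the nonnegative $t$-axis as its recession cone. The convex hull of their union is therefore closed \cite[Corollary 9.8.1]{Rock}. Hence $(D^\top x,z,\|D^\top x\|^2)$ is a convex combination of their points. By strict convexity, every point used has first component $D^\top x$.
\end{proof}

The hulls of $\X_Q$ and $\X_Q^-$ are themselves of the form $\mathcal H(\mathcal P)$, with one polyhedron for each binary $z$. We denote the corresponding sets $Z_{\mathcal P}(y)\subseteq\{0,1\}^n$ by $Z(y)$ and $Z^-(y)$.

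\begin{theorem}\label{thm:lower}
Let $n>k\ge2$ and let $D$ be in general position.
\begin{enumerate}[label=(\alph*)]
\item Every disjunctive description of $\clconv(\X_Q)$ has at least $\binom n{k-1}$ terms.
\item Every disjunctive description of $\clconv(\X_Q^-)$ has at least as many terms as $C_0$ has extreme rays. For $d_i=(1,i,\dots,i^{k-1})^\top$, this number is $\Theta(n^{\lfloor(k-1)/2\rfloor})$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part (a).} Let $V$ contain one normal vector for each of the $\binom n{k-1}$ hyperplanes spanned by $k-1$ rows. Choose $e$ generically and orient $V$ so that $v^\top e>0$ for all $v\in V$. For generic $y_0$, the line $y(\theta)=y_0+\theta e$ meets the hyperplanes $v^\perp$ at distinct parameters $\theta_v$.

Fix $v\in V$, and let $B$ index the rows in $v^\perp$. Write $y(\theta_v)=\sum_{i\in B}x_id_i$. For $i\in B$, let $z^v_i=1$ exactly when $x_i>0$. For $i\notin B$, let $z^v_i=1$ exactly when $d_i^\top v<0$. Any $x'$ satisfying \eqref{eq:sign} with this binary vector $z^v$ has $v^\top D^\top x'\le0$. Hence
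\begin{equation}\label{eq:break}
z^v\in Z(y(\theta_v)),\qquad z^v\notin Z(y(\theta))\quad\text{for all }\theta>\theta_v .
\end{equation}
For each binary $z$, the parameters $\theta$ with $z\in Z(y(\theta))$ form an interval. So $Z(y(\theta))$ equals a fixed set $Z_+$ for all $\theta$ slightly above $\theta_v$. Any $n-1$ rows span $\R^k$, so for each $i$ we can write $y(\theta)=D^\top x$ with $x_i=0$. Thus $Z_+$ contains two points that differ only in coordinate $i$. It follows that $\conv Z_+$ has an interior point $\bar z$. Put
\[
z^*=(1-\varepsilon)z^v+\varepsilon\bar z,\qquad\varepsilon=1/(2n).
\]
The function $\|z-z^v\|_1$ is affine on $[0,1]^n$. It is at least $1$ on $Z_+$ and at most $1/2$ at $z^*$. Therefore $z^*\notin\conv Z_+$.

Now take a description $\bigcap_l\mathcal H(\mathcal P_l)$. For each term $P$, let $\Theta_P$ be the interval of those $\theta$ for which $D^\top x=y(\theta)$ at some point of $P$. We claim that $\theta_v$ is the right endpoint of some $\Theta_P$. Since the $\theta_v$ are distinct, this proves (a).

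Suppose the claim fails. The point $z^v$ is a vertex of $[0,1]^n$. By Lemma~\ref{lem:tight}, each $\mathcal P_l$ thus has a term containing a point $(x,z^v)$ with $D^\top x=y(\theta_v)$. By assumption, this term also contains a point with a larger parameter. By convexity, there are $z^l(\theta)\in Z_{\mathcal P_l}(y(\theta))$ with $z^l(\theta)\to z^v$ as $\theta\downarrow\theta_v$. Write
\[
z^*=(1-\varepsilon)z^l(\theta)+\varepsilon\Bigl[\bar z+\tfrac{1-\varepsilon}{\varepsilon}\bigl(z^v-z^l(\theta)\bigr)\Bigr].
\]
For $\theta$ close enough to $\theta_v$, the bracket lies in $\conv Z_+$ for every $l$. Take $x$ with $D^\top x=y(\theta)$. Each $\mathcal H(\mathcal P_l)$ contains $\clconv(\X_Q)$, so Lemma~\ref{lem:tight} and convexity put $(x,z^*,x^\top Qx)$ in every $\mathcal H(\mathcal P_l)$. This point then lies in $\clconv(\X_Q)$. By Lemma~\ref{lem:tight}, $z^*\in\conv Z_+$, a contradiction.

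\emph{Part (b).} Let $V$ contain one generator of each extreme ray of $C_0$, and take $e=\sum_id_i$. Each $v^\perp$ is again spanned by the rows in it, indexed by $B$. By \eqref{eq:farkas}, the vector $z^v=\one_B$ satisfies \eqref{eq:break} with $Z^-$ in place of $Z$. The rest of the argument is unchanged. For $d_i=(1,i,\dots,i^{k-1})^\top$, the extreme rays of $C_0$ correspond to the facets of a cyclic polytope of dimension $k-1$.
\end{proof}

In particular, disjunctive descriptions cannot halve the exponent for the two-sided hull. Without any restriction on the form of the description, the exponent must still grow linearly in $k$.

\begin{proposition}\label{prop:sdp}
There are absolute constants $\varepsilon>0$ and $k_0$ with the following property. For every $k\ge k_0$ and all sufficiently large $n$, there is a matrix $Q$ of order $n$ and rank at most $k$ such that neither $\clconv(\X_Q)$ nor $\clconv(\X_Q^-)$ is an affine image of an affine section of a positive semidefinite cone of order less than $n^{\varepsilon k}$.
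\end{proposition}

The proof, in Appendix~\ref{app:sdp}, is a reduction to a theorem of Lee, Raghavendra and Steurer \cite{LRS}.

\section{Exactness of rank-one decompositions}\label{sec:decomp}

By Proposition~\ref{prop:rankone}, each decomposition $Q=\sum_jf^j(f^j)^\top$ gives the valid inequality
\begin{equation}\label{eq:dec}
t\ge\sum_j\phi_{f^j}(x,z)
\end{equation}
for $\X_Q$. The next result shows that Theorem~\ref{thm:hull} is strictly stronger than all these inequalities together, unless the problem splits into independent rank-one problems. It is proved in Appendix~\ref{app:strict}.

\begin{proposition}\label{prop:strict}
The bounds $0\le z\le\one$ and the inequalities \eqref{eq:dec}, taken over all decompositions, describe $\clconv(\X_Q)$ if and only if $Q$ is block diagonal with rank-one blocks after a permutation of the indices.
\end{proposition}

\paragraph{The one-sided case}
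Here overlapping terms can be exact. As in \cite[\S6.2]{CCGH}, we consider nonnegative terms. Parallel terms can be merged without changing the inequality, so we exclude them.

A 0--1 matrix is \emph{balanced} if it has no square submatrix of odd order with exactly two ones in each row and column. If $M$ is balanced, the polytope $\{w:Mw\ge\one,\ 0\le w\le\one\}$ has integral vertices \cite{Berge,FHO}.

\begin{theorem}\label{thm:balanced}
Let $f^1,\dots,f^q\in\R_+^n$ be nonzero and pairwise nonparallel. Let $N_j=\supp(f^j)$ and $Q=\sum_jf^j(f^j)^\top$. The bounds $0\le z\le\one$ and the inequality
\begin{equation}\label{eq:termwise}
t\ge\sum_{j=1}^q\left(\frac{\bigl((f^j)^\top x\bigr)_+^2}{\min\{1,z(N_j)\}}+\bigl((f^j)^\top x\bigr)_-^2\right)
\end{equation}
describe $\clconv(\X_Q^-)$ if and only if both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item each $N_j$ contains an index that lies in no other $N_l$;
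\item the matrix $B$ with rows $\one_{N_1}^\top,\dots,\one_{N_q}^\top$ is balanced.
\end{enumerate}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:termwise} is valid for the hull by Proposition~\ref{prop:rankone}. Under (i) the $f^j$ are linearly independent, so we may take them as the columns of $D$. Then $C_0=\R_+^q$ and
\begin{equation}\label{eq:orthant}
G_0(S)^\circ=\{\eta\in\R^q:\ \eta_j\le0\text{ whenever }N_j\cap S=\emptyset\}.
\end{equation}

\emph{Sufficiency.} Let $(x,z,t)$ satisfy the bounds and \eqref{eq:termwise}. Put $y=D^\top x$ and $r_j=\min\{1,z(N_j)\}$. The matrix $[B\ \ I]$ is balanced, and $Bz+(\one-r)\ge\one$. Hence there are a random set $S$ and a random binary vector $R$ with $\E\one_S=z$ and $\E R=r$, such that $R_j=1$ implies $N_j\cap S\ne\emptyset$. Let $\eta_j=y_j$ if $y_j\le0$. If $y_j>0$, then $r_j>0$, and we let $\eta_j=R_jy_j/r_j$. By \eqref{eq:orthant}, $\eta\in G_0(S)^\circ$. Moreover $\E\eta=y$, and $\E\|\eta\|^2$ is the right-hand side of \eqref{eq:termwise}. Proposition~\ref{prop:ideal} puts $(x,z,t)$ in the hull.

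\emph{Necessity of (i).} Take any factor $D$ of full column rank. Each $f^j$ lies in the range of $Q$, so $f^j=Dv^j$, where $v^j\in C_0$ and $\sum_jv^j(v^j)^\top=I$. In particular, $C_0$ has dimension $k$.

Let $v$ be a unit vector on an extreme ray of $C_0$, and let $K=\{i:d_i^\top v=0\}$. Then $G_0(K)=\R_+v$. Choose $l\notin K$, and take $z=\one_K+\frac12\one_{\{l\}}$ and $x$ with $D^\top x=v$. In Proposition~\ref{prop:ideal}(c) we must have $S=K$, and thus $v^\top\eta\le0$, with probability $1/2$. Since $\E\,v^\top\eta=1$, it follows that $\E\|\eta\|^2\ge2$. So the hull requires $t\ge2$ at $(x,z)$.

If $v^j\notin\R_+v$, then $N_j$ meets $K$, and term $j$ of \eqref{eq:termwise} equals $(v^\top v^j)^2$. At most one $v^j$ lies in $\R_+v$, and its term equals $2(v^\top v^j)^2$. As $\sum_j(v^\top v^j)^2=1$, the total reaches $2$ only if one $v^j$ equals $v$ and all the others are orthogonal to $v$.

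This holds for every extreme ray. The unit generators of $C_0$ therefore form an orthonormal basis and are among the $v^j$. Any further $v^j$ would be orthogonal to this basis, which is impossible. After a rotation, the $f^j$ are the columns of $D$ and $C_0=\R_+^q$. Each facet of this orthant is defined by a row of $D$, which must be a positive multiple of the corresponding unit vector. This is (i).

\emph{Necessity of (ii).} Suppose that rows $J$ and columns $L$ of $B$ form a square submatrix of odd order with two ones in each row and column. By (i) we may use \eqref{eq:orthant}. Take $z=\frac12\one_L$, $x$ with $D^\top x=\one_J$, and $t=|J|$. This point satisfies \eqref{eq:termwise}. If it were in the hull, Proposition~\ref{prop:ideal}(c) would give $\E\|\eta\|^2\le\|\E\eta\|^2$, so $\eta=\one_J$ with probability one. Then $S\subseteq L$ would meet $N_j$ for all $j\in J$, which forces $|S|\ge(|J|+1)/2$. This contradicts $\E|S|=|J|/2$.
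\end{proof}

For example, matrices with consecutive ones in each row are balanced. For any intervals $W_1,\dots,W_q\subseteq[m]$, inequality \eqref{eq:termwise} therefore gives the one-sided hull of the rank-$q$ function $\sum_{j=1}^q\bigl(x_{m+j}+\sum_{i\in W_j}x_i\bigr)^2$, with no additional variables.

\section{Conclusions}\label{sec:conclusions}
The two inequalities behind the rank-one hull of \cite{CCGH} correspond to the two chambers of a line. In rank $k$, one flow system per chamber gives the hull with total size $O(n^{k-1})$. Once the signs of the penalties are fixed, a single system with $O(n^{\lfloor(k-1)/2\rfloor})$ cones suffices. These exponents are optimal for disjunctive descriptions. For unrestricted conic formulations, we have determined the exponent only up to a constant factor. We have not tested the formulations computationally.

\appendix

\section{Proof of Proposition~\ref{prop:sdp}}\label{app:sdp}

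The \emph{sos degree} of $g:\{0,1\}^m\to\R_+$ is the least $d$ such that $g$ is a sum of squares of polynomials of degree at most $d/2$ on $\{0,1\}^m$. A \emph{lift of order $N$} of a set represents it as an affine image of an affine section of the positive semidefinite cone of order $N$. We use two known results.

\begin{itemize}
\item \cite{Gri,Sch} There are $\gamma,\Delta>0$ such that, for all large $m$, some unsatisfiable system of $r\le\Delta m$ parity equations, each on three of $m$ binary variables, has the following property. The number of violated equations minus one is a function $g$ of sos degree at least $\gamma m$.
\item \cite[Theorem 1.8]{LRS}, with the factorization theorem of \cite{GPT}. Let $g$ have sos degree $d+2$ and let $L\ge2m$. Suppose that a polytope has valid inequalities indexed by $\xi\in\{0,1\}^L$ and points indexed by the $m$-subsets $U$ of $[L]$, with slacks $g(\xi_U)$. Then every lift of the polytope has order $\Omega((L/\log L)^{d/4})$, with a constant depending only on $g$.
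\end{itemize}

Fix such a parity system, and let $T_j\subseteq[m]$ be the variables of equation $j$. The \emph{items} of group $j$ are the maps $p:T_j\to[L]$. A selection $(p_1,\dots,p_r)$ of one item per group is \emph{consistent} if the maps agree wherever their domains overlap. Multiply the differences $p_j(l)-p_{j'}(l)$, for $j<j'$ and $l\in T_j\cap T_{j'}$, by distinct powers of $L$, and add them. The sum has the form $\sum_jw_j(p_j)$ with integer weights $w_j(p)$. Each difference is less than $L$ in absolute value, so the sum vanishes exactly for consistent selections.

We specify the rows of $D$ as linear forms in $v=(v_0,\alpha_1,\beta_1,\dots,\alpha_r,\beta_r)$. For an integer $w$, let
\[
\ell_{j,w}(v)=\beta_j-(2w-1)\alpha_j+w(w-1)v_0,\qquad\text{so that}\qquad\ell_{j,w+1}-\ell_{j,w}=2(wv_0-\alpha_j).
\]
For each item $p$ of group $j$, include the \emph{item row} $\ell_{j,w_j(p)}$ and the \emph{auxiliary row} $\ell_{j,w_j(p)+1}$. Include also the auxiliary row $v_0$. Then $D$ has $2rL^3+1$ rows and rank $2r+1$. Define $y$ by $y^\top v=\sum_j\alpha_j$.

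Let $S$ be a set of item rows. By \eqref{eq:farkas}, $\one_S\in Z^-(y)$ if and only if $\sum_j\alpha_j\le0$ on $G_0(S)$. We need two cases.
\begin{itemize}
\item Suppose that $S$ misses group $j$. The vector with $\alpha_j=1$, $\beta_j$ large and all other entries zero lies in $G_0(S)$. Hence $\one_S\notin Z^-(y)$.
\item Suppose that $S$ is a selection, and write $w_j=w_j(p_j)$. On $G_0(S)$ the auxiliary rows give $\alpha_j\le w_jv_0$ and $v_0\ge0$. The vector with $v_0=1$, $\alpha_j=w_j$ and $\beta_j=w_j^2$ lies in $G_0(S)$, because there $\ell_{j,w}=(w_j-w)(w_j-w+1)\ge0$ for all integers $w$. Hence $\one_S\in Z^-(y)$ if and only if $\sum_jw_j\le0$.
\end{itemize}
The same conclusions hold for $Z(y)$. Indeed, $Z(y)\subseteq Z^-(y)$, and every element of $Z^-(y)$ dominates an element of $Z(y)$. The selections in $Z^-(y)$ are minimal by the first case, so they lie in $Z(y)$.

By Lemma~\ref{lem:tight}, fixing $D^\top x=y$ and $t=\|y\|^2$ in either hull and projecting on $z$ gives $\conv Z(y)$ or $\conv Z^-(y)$. Now set the auxiliary coordinates to zero, then the sum over each group to one, and then $\sum_{j,p}w_j(p)z_{jp}$ to zero. By the two cases, each step passes to a face. We obtain the convex hull $\Pi$ of the consistent selections. A lift of either hull thus gives a lift of $\Pi$ of the same order.

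For $\xi\in\{0,1\}^L$, consider the inequality
\[
\sum_{j=1}^r\ \sum_{p:\ \xi\circ p\text{ violates equation }j}z_{jp}\ \ge\ 1 .
\]
It is valid for $\Pi$, because a consistent selection extends to a map $[m]\to[L]$ and the system is unsatisfiable. The increasing enumeration of an $m$-subset $U$ defines a consistent selection, at which the slack is $g(\xi_U)$. So every lift has order $\Omega((L/\log L)^{(\gamma m-2)/4})$.

Given $k$ and $n$, take $m=\lfloor(k-1)/(2\Delta)\rfloor$ and the largest $L$ with $2rL^3+1\le n$. Add copies of the auxiliary row $v_0$ to reach $n$ rows. The rank is at most $k$ and $L=\Theta(n^{1/3})$, which proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:strict}}\label{app:strict}

Suppose that $Q$ is block diagonal with rank-one blocks, and use the decomposition into these blocks. Minimizing a linear function over $\X_Q$, or over the relaxation, splits into one problem per block. Proposition~\ref{prop:rankone} then gives the claim.

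Otherwise, some two rows of $D$ are neither parallel nor orthogonal. Let $W$ be the plane they span. Among the lines spanned by the rows in $W$, some two consecutive ones bound an acute sector. We may permute indices, rescale variables by positive factors, and replace any pair $(x_i,z_i)$ by $(-x_i,1-z_i)$. We can therefore assume the following:
\begin{itemize}
\item $d_1$ and $d_2$ are unit vectors in $W$ with $d_1^\top d_2=-\rho$, where $0<\rho<1$;
\item every row in $W$ lies in $\cone\{d_1,d_2\}$;
\item some $w\perp W$ satisfies $w^\top d_i>0$ for every row outside $W$.
\end{itemize}
Let $u=d_1+d_2$, and let $p=(1-\rho)d_1$ be its projection on $\R d_1$. Take
\[
z=(\tfrac12,\tfrac14,0,\dots,0),\qquad x\text{ with }D^\top x=\tfrac14(p+u),\qquad t^*=\tfrac14(\|p\|^2+\|u\|^2).
\]

We first show that the hull requires $t\ge t^*$ at $(x,z)$. Since $\X_Q\subseteq\X^0$, a point of the hull has a pair $(\eta,S)$ as in Proposition~\ref{prop:ideal}(c) with $s=0$. Here $S\subseteq\{1,2\}$. By \eqref{eq:farkas}, $w^\top\eta\le0$, and its mean is zero. So the rows outside $W$ have zero coefficients in the representation \eqref{eq:farkas} of $\eta$. Hence $\eta=\eta_1d_1+\eta_2d_2$ with $\eta_i\le0$ for $i\notin S$.

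By projecting $u$ on these cones, we find that $2u^\top\eta-\|\eta\|^2$ is at most $0$, $\|p\|^2$ or $\|u\|^2$ when $|S|$ is $0$, $1$ or $2$, respectively. Since $\|u\|^2=2(1-\rho)\ge2\|p\|^2$, this gives
\[
\E\bigl[2u^\top\eta-\|\eta\|^2\bigr]\le\|p\|^2\Pr(1\in S)+(\|u\|^2-\|p\|^2)\Pr(2\in S)=t^*.
\]
As $2u^\top\E\eta=2t^*$, we conclude that $t\ge\E\|\eta\|^2\ge t^*$.

We now bound the right-hand side of \eqref{eq:dec}. For $f=Dv$, put $\alpha=v^\top p=(1-\rho)f_1$ and $\beta=v^\top u=f_1+f_2$. Then $f^\top x=(\alpha+\beta)/4$. Index $1$ contributes $1/2$ to both $\delta_f(z)$ and $\delta_{-f}(z)$ if $f_1\ne0$. Index $2$ contributes at least $1/4$ to both if $f_2\ne0$. There are three cases.
\begin{itemize}
\item If $f_1=0$, then $\alpha=0$ and $\phi_f\le\beta^2/4$.
\item If $f_1\ne0$ and $f_2=0$, then $\phi_f\le(\alpha+\beta)^2/8=(\alpha^2+\beta^2)/4-\rho^2f_1^2/8$.
\item If $f_1f_2\ne0$, then $\phi_f\le(\alpha+\beta)^2/12\le(\alpha^2+\beta^2)/4-(1-\rho)^2f_1^2/12$.
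\end{itemize}
With $\theta=\min\{\rho^2/8,(1-\rho)^2/12\}>0$, all three cases give
\[
\phi_{Dv}(x,z)\le\tfrac14\bigl((v^\top p)^2+(v^\top u)^2\bigr)-\theta\,(v^\top d_1)^2 .
\]
Every decomposition of $Q$ has $f^j=Dv^j$ with $\sum_jv^j(v^j)^\top=I$. Summing over $j$ yields $\sum_j\phi_{f^j}(x,z)\le t^*-\theta$. Thus $(x,z,t^*-\theta)$ satisfies every inequality \eqref{eq:dec} but is not in $\clconv(\X_Q)$. \qed

\end{document}
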